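\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\h}{\mathsf h}
\newcommand{\Lab}{\mathsf L}
\newcommand{\Kab}{\mathsf K}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{Alternating Training of Nonlocal Mean Field Schr\"odinger Bridges:\\ An Exact Classification of the Convergent Interactions}
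\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent solver for the Mean-Field Schr\"odinger Bridge replaces the nonlocal drift $f$ and running cost $F$ by surrogates in state and time, and alternates between fitting the two Schr\"odinger potentials and refitting the surrogates. We study this scheme with exact fits and relaxed refits. In dimension at least two, we determine exactly the interactions for which it converges for every horizon, every bounded external cost and all compactly supported marginals. Up to a fixed vector field, $f$ must be the gradient of a pair potential. Moreover, either this potential is symmetric and the effective cost $F+\frac12|f|^2+\frac12\dv f$ is Lasry--Lions monotone, or it is antisymmetric and the effective cost is a potential coupling. In these two cases convergence is global, at any interaction strength, with one Sinkhorn half-step per refit. For every other interaction there is an external cost under which the iterates started at zero stay almost singular to every solution, and no choice of relaxation rates helps. This covers every drift that is nonlinear in the measure. Adding one adjoint term to the labels gives global convergence, for all interactions, to the critical points of the control problem. As a by-product, the two classical sufficient conditions for fictitious play in mean field games with kernel couplings are shown to be exhaustive.
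\end{abstract}

\section{Introduction}

The Schr\"odinger Bridge Problem asks for the cheapest way to steer a diffusion between two given distributions~\cite{Leonard}. It is solved by Sinkhorn's algorithm, which fits a forward and a backward potential in turn. For compactly supported marginals, this algorithm converges from any starting point, on any horizon and under any bounded running cost~\cite{FL,CGP}.

In the Mean-Field Schr\"odinger Bridge (MFSB)~\cite{BCGL,HT}, the drift $f$ and the running cost $F$ depend on the distribution of the population. Extending the solver of Liu et al.~\cite{Liu}, Inoue, Kalise and Lauri\`ere~\cite{IKL} replace these terms by surrogates in state and time, and refit the surrogates after each fit of a potential. They name the convergence of this four-stage scheme as the most immediate open problem. The natural question is whether it inherits the reliability of Sinkhorn's algorithm: given an interaction law, can the scheme be trusted on every task?

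We answer this question for the scheme with exact fits. The contributions of this paper are:
\begin{enumerate}[label=\arabic*)]
\item Global convergence for two explicit classes of interactions, which we call monotone type and potential type. No smallness is assumed, and the bridge need not be solved between refits.
\item The converse in dimension $d\ge2$. Every other interaction, for any given marginals, admits a horizon and an external cost for which the scheme fails. The interactions in all three benchmarks of~\cite{IKL} are of this kind. The argument also gives a converse to the convergence theorems for fictitious play.
\item A correction of the labels under which the scheme converges globally for every interaction.
\end{enumerate}

Section~\ref{sec:problem} formulates the problem on path space and Section~\ref{sec:scheme} defines the scheme. Section~\ref{sec:theory} states the results, Section~\ref{sec:bench} applies them to the benchmarks, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app}.

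\paragraph{Related Work.}
The stability estimate of~\cite{IKL} compares two solutions under a small-gain condition and does not address the iteration. The closest convergence result is that of Eldesoukey, Chen and Halder~\cite{ECH}. They prove local convergence of a nested Sinkhorn scheme for gradient drifts, under contraction conditions met by weak interactions, and leave the damped scheme open. Chen~\cite{Chen} analyzes a proximal gradient method for a discretized problem, and Balsubramani~\cite{Bal} analyzes damped best response for bridges on graphs. Ballu and Berthet~\cite{BB} interleave gradient and Sinkhorn steps for convex problems on transport polytopes. Existence with interacting drifts is obtained in~\cite{BDH} from Schauder's theorem, as it is here.

In mean field games, learning procedures are known to converge for potential couplings~\cite{CH,LP} and for couplings that are monotone in the sense of Lasry and Lions~\cite{LL,Had,Perrin,BEVZ}; see the survey~\cite{Survey}. Our Lyapunov arguments descend from this literature and from~\cite{HS}. Particular finite games in which learning cycles go back to Shapley~\cite{Shapley}; see also~\cite{GH}. What appears to be new is that such a game is hidden in \emph{every} interaction outside two classes, together with the form of these classes when the drift interacts. To embed the game we use Nelson's diffusions with prescribed density and current velocity~\cite{Nelson} and the forward--backward martingale decomposition of Lyons and Zheng~\cite{LZ}.

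\paragraph{Notation.}
The set $\mathcal P$ of probability measures on $\R^d$ carries the bounded-Lipschitz distance, and $\Delta_m$ is the probability simplex in $\R^m$. The canonical process on $C([0,T];\R^d)$ is $X$, and $Q_t$ is the law of $X_t$ under $Q$. We write $H$ for relative entropy, $\|P-Q\|_\TV=\sup_E|P(E)-Q(E)|$, and $\h(P,Q)^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Recall that $\|P-Q\|_\TV\le\h(P,Q)\le H(P|Q)^{1/2}$. Finally, $\osc g=\sup g-\inf g$.

\section{Problem Formulation and Path-Space Characterization}\label{sec:problem}

\subsection{Mean-Field Schr\"odinger Bridge}

An \emph{interaction} is a pair $f:\R^d\times\mathcal P\to\R^d$, $F:\R^d\times\mathcal P\to\R$. The \emph{data} are a horizon $T>0$, a bounded continuous external cost $V(x,t)$, and compactly supported $\rho_0,\rho_T\in\mathcal P$. We set the diffusion coefficient $\sigma$ to $1$, which amounts to rescaling space. The MFSB problem is
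\begin{equation}\label{eq:control}
\min_\alpha\ \E\int_0^T\Big(\tfrac12|\alpha_t|^2+V(X_t,t)+F(X_t,\rho_t)\Big)\di t,\qquad \mathrm dX_t=\big(\alpha_t+f(X_t,\rho_t)\big)\di t+\mathrm dW_t,
\end{equation}
where $\rho_t$ is the law of $X_t$ and $\rho_0,\rho_T$ are prescribed. The solver of~\cite{IKL} targets the Schr\"odinger system
\begin{equation}\label{eq:system}
\partial_t\Psi=-\tfrac12\Delta\Psi-f\cdot\nabla\Psi+(V+F)\Psi,\qquad
\partial_t\widehat\Psi=\tfrac12\Delta\widehat\Psi-\dv(f\widehat\Psi)-(V+F)\widehat\Psi,
\end{equation}
with $f,F$ evaluated at $\rho_t=\Psi\widehat\Psi$. This system says that each agent is optimal when the flow $(\rho_t)$ is held fixed, so it describes a planning equilibrium. The first-order conditions of \eqref{eq:control} contain one more term~\cite{BCGL,HT}, to which we return in Theorem~\ref{thm:corrected}.

\subsection{Bridges with Frozen Interactions}

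Let $W^{xy}$ be the Brownian bridge from $x$ to $y$ on $[0,T]$, with expectation $\E^{xy}$, and let $R=\iint W^{xy}\rho_0(\mathrm dx)\rho_T(\mathrm dy)$. A \emph{surrogate} is a pair $s=(v,\theta)$ of Borel functions of $(x,t)$, with values in $\R^d$ and $\R$, continuous in $x$, such that
\[
\|s\|\coloneqq\|v\|_\infty+\int_0^T\|\theta(\cdot,t)\|_\infty\di t<\infty .
\]
It encodes the drift $\tilde f=v$ and the cost $\tilde F=\theta-\frac12|v|^2$. Define
\[
A(s)\coloneqq\int_0^T\theta(X_t,t)\di t-\int_0^Tv(X_t,t)\cdot\mathrm dX_t,\qquad
A_0\coloneqq\frac{|X_T-X_0|^2}{2T}+\int_0^TV(X_t,t)\di t ,
\]
and write $\ip s\xi\coloneqq\int A(s)\di\xi$ for a signed measure $\xi$ on paths. For bounded functions $a,b$, called \emph{potentials}, let $Q(a,b,s)$ be the probability measure
\begin{equation}\label{eq:Q}
\mathrm dQ(a,b,s)\propto\exp\big(a(X_0)+b(X_T)-A_0-A(s)\big)\di R .
\end{equation}
This is the Girsanov and Feynman--Kac form of \eqref{eq:system}, with $(f,F)$ replaced by $(\tilde f,\tilde F)$ and with $\widehat\Psi(\cdot,0)=e^a\rho_0$, $\Psi(\cdot,T)=e^b\rho_T$.

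With $K_s(x,y)\coloneqq\E^{xy}e^{-A_0-A(s)}$, the forward and backward \emph{half-steps} are
\begin{equation}\label{eq:half}
a\leftarrow-\log\int K_s(\cdot,y)e^{b(y)}\rho_T(\mathrm dy),\qquad
b\leftarrow-\log\int K_s(x,\cdot)e^{a(x)}\rho_0(\mathrm dx).
\end{equation}
They enforce the initial and the terminal marginal respectively. Exactly one law of the form \eqref{eq:Q} has both marginals (Lemma~\ref{lem:frozen}), and we denote it by $P[s]$. The \emph{label} of a path law $Q$ is the surrogate
\[
\Lab[Q](x,t)\coloneqq\Big(f(x,Q_t),\ F(x,Q_t)+\tfrac12|f(x,Q_t)|^2\Big).
\]
By a \emph{solution} of \eqref{eq:system} we mean an element of $\mathcal E\coloneqq\{P:\ P=P[\Lab[P]]\}$.

\section{The Four-Stage Scheme with Exact Fits}\label{sec:scheme}

Algorithm~\ref{alg} is the mean-field form of the alternating scheme. A \emph{run} is any choice of its inputs, and a run \emph{converges} if $\inf_{P\in\mathcal E}\|Q^n-P\|_\TV\to0$.

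\begin{algorithm}[ht]
\caption{Alternating training with exact fits}\label{alg}
\begin{algorithmic}[1]
\REQUIRE surrogate $s_0$, potentials $a,b$, rates $\eta_n\in(0,1]$, counts $\ell_n\in\{1,2,\dots,\infty\}$, lag $\tau\in\{0,1\}$.
\FOR{$n=0,1,2,\dots$}
\STATE \textbf{Potential update:} perform $\ell_n$ half-steps \eqref{eq:half} with $s=s_n$, continuing the alternation of forward and backward steps. Set $Q^n=Q(a,b,s_n)$.
\STATE \textbf{Interaction update:} set $s_{n+1}=(1-\eta_n)s_n+\eta_n\Lab[Q^{n-\tau}]$, where $Q^{-1}\coloneqq Q^0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to the neural scheme]
For $\ell_n=1$, two consecutive values of $n$ make one four-stage cycle, and each $Q^n$ is fitted to only one marginal. The lag $\tau=1$ reproduces the order of updates in~\cite{IKL}, where a refit uses the process whose potential was fitted one stage earlier. We take that process with the surrogate for which it was fitted. The lag $\tau=0$ uses the newest process, and $\ell_n=\infty$ means $Q^n=P[s_n]$. The rate $\eta_n=1$ is a complete refit, and smaller rates model partial refits. We relax the variables $(v,\theta)$, in which the exponent of \eqref{eq:Q} is linear. This is the same as relaxing $(\tilde f,\tilde F)$ when $\eta_n=1$ or when the drift surrogate does not change.
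\end{remark}

\section{Convergence Analysis}\label{sec:theory}

\subsection{Setup}

The following assumption is in force throughout. It places no bound on the size of the interaction.

\begin{assumption}[Regular interaction]\label{ass}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $f$, $\nabla_xf$ and $F$ are bounded and Lipschitz on $\R^d\times\mathcal P$.
\item $f$ and $F$ have bounded Lipschitz flat derivatives $k_f(x,y,\rho)$ and $k_F(x,y,\rho)$. That is, along any segment $\rho^\lambda=\rho+\lambda(\rho'-\rho)$ we have $\partial_\lambda f(x,\rho^\lambda)=\int k_f(x,y,\rho^\lambda)(\rho'-\rho)(\mathrm dy)$, and likewise for $F$.
\item For each $m$, the map $(x,y_1,\dots,y_m,p)\mapsto f(x,\sum_jp_j\delta_{y_j})$ is $C^2$ on $(\R^d)^{m+1}\times\Delta_m$.
\end{enumerate}
\end{assumption}

Kernel interactions with $k_f\in C_b^2$ and $k_F$ bounded and Lipschitz satisfy it. Define the \emph{effective cost}
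\begin{equation}\label{eq:G}
G(x,\rho)\coloneqq F(x,\rho)+\tfrac12|f(x,\rho)|^2+\tfrac12\dv_xf(x,\rho).
\end{equation}
Its last two terms are those of the Onsager--Machlup action~\cite[Ch.~VI]{IW}. For general $\sigma$, the middle term is $|f|^2/(2\sigma^2)$. As usual, $G$ is \emph{monotone} if $\int(G(\cdot,\rho)-G(\cdot,\rho'))\di(\rho-\rho')\ge0$ for all $\rho,\rho'$. It is \emph{potential} if there is $\Phi:\mathcal P\to\R$ with $\Phi(\rho')-\Phi(\rho)=\int_0^1\!\int G(\cdot,\rho^\lambda)\di(\rho'-\rho)\di\lambda$ for all $\rho,\rho'$.

\begin{definition}[The two types]\label{def:types}
Consider representations
\begin{equation}\label{eq:pair}
f(x,\rho)=f_0(x)+\int\nabla_xU(x,y)\,\rho(\mathrm dy),
\end{equation}
where $U\in C^2(\R^{2d})$ and $\nabla_xU,\nabla_x^2U$ are bounded. The interaction is of
\begin{itemize}
\item \emph{monotone type} if \eqref{eq:pair} holds with $U(y,x)=U(x,y)$ and $G$ is monotone;
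\item \emph{potential type} if \eqref{eq:pair} holds with $U(y,x)=-U(x,y)$ and $G$ is potential.
\end{itemize}
\end{definition}

If $f$ does not depend on $\rho$, the two conditions say that $F$ is monotone, or potential.

\subsection{Results}

\begin{theorem}[Classification]\label{thm:main}
The set $\mathcal E$ is nonempty for all data.
\begin{enumerate}[label=(\alph*)]
\item Let $(f,F)$ be of monotone or potential type. For all data there is $\eta_*>0$ such that every run with
\begin{equation}\label{eq:rates}
\sum_n\eta_n=\infty,\qquad\limsup_n\eta_n<\eta_*
\end{equation}
converges, and $\|\Lab[Q^n]-s_n\|\to0$. For monotone type, $\mathcal E$ is a single point $P^*$ and, with a constant $C$ depending on the run,
\[
\|Q^n-P^*\|_\TV+\|s_n-\Lab[P^*]\|\le C\exp\Big(-\tfrac14\sum_{k<n}\eta_k\Big).
\]
\item Let $d\ge2$ and let $(f,F)$ be of neither type. For all compactly supported $\rho_0,\rho_T$ and all $\varepsilon\in(0,1)$, there are $T$, $V$ and $\varepsilon_0>0$ such that
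\[
\|Q^n-P\|_\TV\ge1-\varepsilon\qquad\text{for all }n\ge0\text{ and all }P\in\mathcal E,
\]
for every run with $\|s_0\|\le\varepsilon_0$ in each of the following cases:
\begin{itemize}
\item $\tau=0$ and the rates are arbitrary;
\item $\tau=1$ and $\eta_n\equiv1$;
\item $\tau=1$ and the rates are nonincreasing with $\eta_0\le1-\varepsilon$.
\end{itemize}
This remains true if each label is perturbed by an error of norm at most $\varepsilon_0$.
\end{enumerate}
In particular, for $d\ge2$, the scheme converges for all data at sufficiently small constant rates if and only if the interaction is of monotone or potential type.
\end{theorem}

In (b) the initial potentials and the counts $\ell_n$ are arbitrary, so solving each frozen bridge exactly does not help. For $\tau=0$ the statement includes adaptive rates and line searches.

The proof of (b) has four steps. First, we restrict the population to finitely many deterministic routes, which gives a finite game. Outside the two types, one such game has a Jacobian that is not symmetric and another has a Jacobian that is not nonnegative (Lemma~\ref{lem:rigid}). Second, by playing randomly duplicated copies of these games in succession, we obtain a game on a circle in which each agent wants to be slightly ahead of the crowd (Lemma~\ref{lem:rot}). Third, an external cost confines the diffusion to the routes and leaves the choice among them free (Lemma~\ref{lem:real}). Finally, the scheme reduces to a planar recursion that stays outside a large disc, while all solutions lie in a small one.

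The obstruction disappears if the labels account for the effect of each agent on the others. For a law $Q$ with density in $L^2(R)$, let $\beta^Q(x,t)$ be the conditional mean of the drift of $X$ given $X_t=x$. For $Q(a,b,s)$ it is $v+\nabla\log\Psi$, which the solver already computes. Set
\begin{align}
\Theta[Q](y,t)&\coloneqq\int\Big(k_F(x,y,Q_t)-\big(\beta^Q(x,t)-f(x,Q_t)\big)\cdot k_f(x,y,Q_t)\Big)Q_t(\mathrm dx),\label{eq:adjoint}\\
\Lab^\dagger[Q]&\coloneqq\Lab[Q]+(0,\Theta[Q]),\qquad\mathcal E^\dagger\coloneqq\{P:\ P=P[\Lab^\dagger[P]]\}.\notag
\end{align}
When $\rho_T$ has finite entropy, Girsanov's theorem writes the cost in \eqref{eq:control} as $H(P|R)+\E_PA_0+\ip{\Lab[P]}P$ plus a constant. Lemma~\ref{lem:structure} shows that $\Lab^\dagger$ is the derivative of the last term. Thus $\mathcal E^\dagger$ is the set of critical points of the control problem.

\begin{theorem}[Corrected labels]\label{thm:corrected}
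Let $d\ge1$, let $(f,F)$ be any interaction, and replace $\Lab$ by $\Lab^\dagger$ in Algorithm~\ref{alg}. For all data, $\mathcal E^\dagger$ is nonempty and there is $\eta_*>0$ such that every run obeying \eqref{eq:rates} satisfies
\[
\inf_{P\in\mathcal E^\dagger}\|Q^n-P\|_\TV\to0,\qquad\|\Lab^\dagger[Q^n]-s_n\|\to0 .
\]
\end{theorem}

The classification also has a consequence for ordinary mean field games. Take $f=0$ and $F(x,\rho)=\int k(x,y)\rho(\mathrm dy)$, and let each agent minimize the cost in \eqref{eq:control} against a given flow, with no terminal constraint. In \emph{fictitious play}, $Q^0$ is the optimal law without interaction, and $Q^n$ is the best response to the average of the flows of $Q^0,\dots,Q^{n-1}$.

\begin{corollary}[Fictitious play]\label{cor:fp}
Let $d\ge2$ and let $k$ be bounded and Lipschitz. Fictitious play approaches the set of equilibria in total variation for all $T,V,\rho_0$ if and only if $F$ is monotone or potential.
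\end{corollary}

The ``if'' part is of the classical kind~\cite{CH,Had,Perrin}. The new part is ``only if''.

\section{The Benchmark Interactions}\label{sec:bench}

The three interactions used in~\cite{IKL} satisfy Assumption~\ref{ass}. We check that each is of neither type, for every weight $w>0$. This does not contradict the experiments there, which use particular data. It shows that their success does not extend to all data.

\subsection{GMM Navigation}

Here $F=0$ and $f=\nabla U_0*\rho$, with $U_0(x)=w\sigma_{\rm int}^2\exp(-|x|^2/2\sigma_{\rm int}^2)$. If \eqref{eq:pair} held with antisymmetric $U$, then $U(x,y)-U_0(x-y)=g_1(x)+g_2(y)$ for some $g_1,g_2$. Symmetrizing gives $-2U_0(x-y)=g(x)+g(y)$ with $g=g_1+g_2$. Taking $y=x$ shows that $g$, and hence $U_0$, is constant, which is false. Nor is $G$ monotone, since
\[
\int\big(G(\cdot,\delta_0)-G(\cdot,\delta_x)\big)\di(\delta_0-\delta_x)=\Delta U_0(0)-\Delta U_0(x)-\sigma^{-2}|\nabla U_0(x)|^2\xrightarrow[|x|\to\infty]{}-wd .
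\]

\subsection{V-neck Navigation}

Here $f$ is constant and $F=w\int k(\cdot,y)\rho(\mathrm dy)$, where
\[
k(x,y)=\tfrac12\big(1+\mathrm e(g-x)\cdot\mathrm e(y-x)\big)\exp(-|x-y|),\qquad\mathrm e(z)=\frac z{|z|+10^{-6}},\qquad g=(7,0).
\]
At the points $x,y=g\pm(0.01,0)$ we have $k(x,x)=k(y,y)=\frac12$ and $k(x,y)=k(y,x)>0.97$, so $F$ is not monotone. For a potential coupling, $k(x,y)-k(y,x)$ sums to zero around every triple of points. For $(0,0),(1,0),(2,0)$ the sum is $2e^{-1}-e^{-2}$ up to $10^{-5}$, so $F$ is not potential.

If the direction $\mathrm e(g-x)$ is replaced by a constant vector, then $k(x,y)+k(y,x)=\exp(-|x-y|)$ is positive definite. The kernel is still asymmetric, but the interaction is now of monotone type and Theorem~\ref{thm:main}(a) applies for all $w>0$.

\subsection{Opinion Dynamics}

The drift is $f(x,\rho)=w\int k(y-x)(y-x)\rho(\mathrm dy)\big/\big(\int k(y-x)\rho(\mathrm dy)+10^{-8}\big)$, with $k$ Gaussian and $k(0)=1$. For $y\ne0$,
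\[
f\big(0,(1-p)\delta_0+p\delta_y\big)=\frac{w\,p\,k(y)\,y}{1-p+pk(y)+10^{-8}}
\]
is not affine in $p$, so \eqref{eq:pair} fails. In the same way, every drift that is not affine in the measure is of neither type, whatever the running cost.

\section{Conclusion}\label{sec:conclusion}

Whether alternating training can be trusted on every task is decided by the structure of the interaction. Two classes give global convergence at any strength, and for $d\ge2$ every other interaction hides a cycling game. The adjoint term \eqref{eq:adjoint} removes the obstruction and redirects the scheme to the control problem. It is one more population average of the kind already used for the labels.

Several questions remain. Our counterexamples use a time-dependent external cost and routes that pass around each other, so the classification for static obstacles, or for $d=1$, may differ. The threshold $\eta_*$ given by the proof can be exponentially small in the data. Unbounded supports and finite-sample errors are not treated.

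\appendix
\section{Proofs}\label{app}

\subsection{Estimates for Frozen Bridges and Labels}

Let $\mathcal Q_B$ be the convex hull of the laws $Q(a,b,s)$ with $\|s\|\le B$, and let $\Pi_B$ consist of its elements with marginals $\rho_0,\rho_T$. Put $\mathcal H(P)=H(P|R)+\E_PA_0$. Bounds in $(x,y)$ are meant on the supports of the marginals. Until the end of Section~\ref{app:conv}, constants depend only on the interaction, the data and $B$, unless stated otherwise.

\begin{lemma}[Frozen bridges]\label{lem:frozen}
There are $C$ and $\kappa\in(0,1)$ such that the following hold for $\|s\|,\|s'\|\le B$ and any surrogate $s''$.
\begin{enumerate}[label=(\roman*)]
\item $\E^{xy}|A(s'')|^4\le C\|s''\|^4$ and $\E^{xy}e^{|A(s'')|}\le2e^{C\|s''\|^2}$. Also $|\log K_s|\le C$ and $|\log K_s-\log K_{s'}|\le C\|s-s'\|$.
\item For $Q,Q'\in\mathcal Q_B$, $|\ip{s''}Q|\le C\|s''\|$ and $|\ip{s''}{Q-Q'}|\le C\|s''\|\,\h(Q,Q')$.
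\item $\h(Q(a,b,s),Q(a',b',s'))\le C\big(\osc(a-a')+\osc(b-b')+\|s-s'\|\big)$.
\item Each half-step is a $\kappa$-contraction for $\osc$. The bridge $P[s]$ exists and is unique, and its potentials are $C$-Lipschitz in $s$ for $\osc$. Moreover $\h(P[s],P[s'])\le C\|s-s'\|$ and $\|\mathrm dP[s]/\mathrm dR\|_{L^2(R)}\le C$.
\item For $P=P[s]$ and $P'=P[s']$,
\begin{align}
H(P'|P)&=\mathcal H(P')-\mathcal H(P)+\ip s{P'-P},\label{eq:bregman}\\
2\h(P,P')^2&\le H(P'|P)+H(P|P')=\ip{s-s'}{P'-P}.\label{eq:sym}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $W^{xy}$, $X$ is a Brownian motion with drift $(y-X_t)/(T-t)$. The sub-Gaussian norm of $|y-X_t|$ is at most $C\sqrt{T-t}$, so that of $\int_0^T|y-X_t|(T-t)^{-1}\di t$ is bounded. The martingale part of $A(s'')$ has quadratic variation at most $T\|s''\|^2$. Hence $A(s'')$ has sub-Gaussian norm at most $C\|s''\|$. This gives the moment bounds and, with Jensen's inequality, $|\log K_s|\le C$. By Cauchy--Schwarz,
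\begin{equation}\label{eq:second}
\E_{Q(a,b,s)}\big[A(s'')^2\,\big|\,X_0,X_T\big]\le C\|s''\|^2 .
\end{equation}
Differentiating $\log K$ along the segment from $s$ to $s'$ and using \eqref{eq:second} gives the Lipschitz bound.

(ii) This follows from \eqref{eq:second} and $|\int Z\di(Q-Q')|\le\h(Q,Q')\,(2\int Z^2\di(Q+Q'))^{1/2}$.

(iii) Interpolate the exponents in \eqref{eq:Q} linearly, and let $Z$ be their difference. The square root of the density moves in $L^2(R)$ with speed $\frac12\operatorname{Var}(Z)^{1/2}$, the variance being taken under the interpolating law. Now use \eqref{eq:second}.

(iv) The derivative of the forward half-step in a direction $b'$ is $-\int b'\di\pi_x$, where $\pi_x\propto K_s(x,\cdot)e^b\rho_T$ is a probability measure. By (i), all $\pi_x$ dominate $e^{-2C}$ times the normalization of $e^b\rho_T$. This gives the contraction with $\kappa=1-e^{-2C}$. The backward half-step is the same. By (i), both half-steps are Lipschitz in $s$ and their outputs have bounded oscillation. Banach's theorem modulo constants, together with (i) and (iii), gives the remaining claims.

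(v) Integrate $\log(\mathrm dP/\mathrm dR)$ against $P'-P$. The potentials cancel because the marginals agree, which gives \eqref{eq:bregman}. Symmetrizing gives \eqref{eq:sym}.
\end{proof}

A law $Q$ with density in $L^2(R)$ has finite entropy relative to $R$. By Girsanov's theorem, $X$ has an integrable drift under $Q$, and $\ip sQ=\E_Q\int_0^T(\theta-v\cdot\beta^Q)(X_t,t)\di t$. For a Borel path $y$, define the surrogate
\[
s_{y,Q}(x,t)\coloneqq\big(k_f(x,y_t,Q_t),\ k_F(x,y_t,Q_t)+f(x,Q_t)\cdot k_f(x,y_t,Q_t)\big).
\]
Then $\|s_{y,Q}\|\le C$ and $\|s_{y,Q}-s_{y,Q'}\|\le C\h(Q,Q')$. For every Borel sign $\epsilon(t)\in\{\pm1\}$,
\begin{equation}\label{eq:dual}
\int_0^T\epsilon(t)\,\Theta[Q](y_t,t)\di t=\ip{\epsilon\,s_{y,Q}}Q .
\end{equation}
The norm of $(0,\Theta[Q])$ is the supremum of the left side over $y$ and $\epsilon$, and likewise for $\Theta[Q]-\Theta[Q']$.

\begin{lemma}[Labels]\label{lem:labels}
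Let $\Kab$ be $\Lab$ or $\Lab^\dagger$.
\begin{enumerate}[label=(\roman*)]
\item There is $B>\sup_Q\|\Lab[Q]\|$ such that $\limsup_n\|s_n\|<B$ for every run with labels $\Kab$ and $\sum\eta_n=\infty$.
\item $\Kab$ is bounded on $\mathcal Q_B$, and $\|\Kab[Q]-\Kab[Q']\|\le C\h(Q,Q')$ there.
\item If the densities of $P^k$ converge weakly in $L^2(R)$ to that of $P$, then $\h(P[\Kab[P^k]],P[\Kab[P]])\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Lab$, (i) and (ii) follow directly from Assumption~\ref{ass}(i). For $\Lab^\dagger$, (ii) follows from \eqref{eq:dual} and Lemma~\ref{lem:frozen}(ii).

To prove (i) for $\Lab^\dagger$, let $Q=Q(a,b,(v,\theta))$ and $N=\|(0,\theta)\|$. The density of $Q$ is at most $e^{2N}$ times that of $Q(a,b,(v,0))$. By Lemma~\ref{lem:frozen}(i),
\[
\E_Q\exp\big(\lambda|A(\epsilon s_{y,Q})|\big)\le C_ve^{2N+C\lambda^2}\qquad(\lambda>0),
\]
where $C_v$ depends on a bound for $\|v\|_\infty$ and no constant depends on $N$. Jensen's inequality with $\lambda=\sqrt{1+N}$ gives $\|\Lab^\dagger[Q]\|\le C_v\sqrt{1+N}$. So $N_n=\|(0,\theta_n)\|$ satisfies
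\[
N_{n+1}\le(1-\eta_n)N_n+\eta_nC_v\sqrt{1+N_{n-\tau}} .
\]
The $v_n$ are bounded, hence so are the $N_n$. Since $\sum\eta_n=\infty$, eventually $\|v_n\|_\infty\le\|f\|_\infty+1$. Therefore $\bar N=\limsup N_n$ satisfies $\bar N\le C\sqrt{1+\bar N}$, with $C$ independent of the run.

(iii) The surrogates $\Kab[P^k]$ are bounded, by \eqref{eq:dual} and Cauchy--Schwarz. By \eqref{eq:sym} and the $L^2$ bound in Lemma~\ref{lem:frozen}(iv), it suffices to show that $A(\Kab[P^k])\to A(\Kab[P])$ in $L^2(R)$. We have $P^k_t\to P_t$ weakly for each $t$, so $\Lab[P^k]\to\Lab[P]$ pointwise and boundedly. It\^o's isometry and dominated convergence give the claim for $\Lab$. They also give $A(s_{y,P^k})\to A(s_{y,P})$ in $L^2(R)$ for each path $y$. By \eqref{eq:dual}, $A((0,\Theta[P^k]))$ then converges boundedly to $A((0,\Theta[P]))$ at every path.
\end{proof}

\subsection{Convergence}\label{app:conv}

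Call $\Kab$ \emph{monotone} if $\ip{\Kab[P']-\Kab[P]}{P'-P}\ge0$ on $\Pi_B$. Call it a \emph{gradient} if there is $\mathcal F:\Pi_B\to\R$ with
\begin{equation}\label{eq:gradient}
\mathcal F(P')-\mathcal F(P)=\int_0^1\ip{\Kab[P+\lambda(P'-P)]}{P'-P}\di\lambda .
\end{equation}

\begin{lemma}[Structure on path space]\label{lem:structure}
For monotone type, $\Lab$ is monotone. For potential type, $\Lab$ is a gradient. For every interaction, $\Lab^\dagger$ is a gradient, with $\mathcal F(P)=\ip{\Lab[P]}P$.
\end{lemma}

\begin{proof}
Let \eqref{eq:pair} hold with $U(y,x)=\varsigma U(x,y)$, $\varsigma=\pm1$. Under $R\otimes R$, define
\[
Y(X,X')=\int_0^T\nabla_xU(X_t,X_t')\cdot\mathrm dX_t+\frac12\int_0^T\Delta_xU(X_t,X_t')\di t\ \in L^2(R\otimes R).
\]
For differences $\xi,\xi'$ of elements of $\Pi_B$, put $\mathsf B(\xi,\xi')=\int Y\di(\xi\otimes\xi')$. It\^o's formula gives
\[
Y(X,X')+\varsigma Y(X',X)=U(X_T,X_T')-U(X_0,X_0').
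\]
The right side integrates to zero against $\xi\otimes\xi'$, because $\xi_0=\xi_T=0$. Hence $\mathsf B(\xi,\xi')=-\varsigma\mathsf B(\xi',\xi)$. Fix $P^\circ\in\Pi_B$. By \eqref{eq:G} and the stochastic Fubini theorem,
\[
\ip{\Lab[P]}\xi=\int_0^T\!\!\int G(x,P_t)\,\xi_t(\mathrm dx)\di t-\mathsf B(\xi,P-P^\circ)+l(\xi),
\]
where $l$ is linear and does not depend on $P$. If $\varsigma=1$, then $\mathsf B(\xi,\xi)=0$, and monotonicity of $G$ gives that of $\Lab$. If $\varsigma=-1$, then $\mathsf B$ is symmetric, and \eqref{eq:gradient} holds with
\[
\mathcal F(P)=\int_0^T\Phi(P_t)\di t-\tfrac12\mathsf B(P-P^\circ,P-P^\circ)+l(P-P^\circ).
\]

For the last claim let $P^\lambda=P+\lambda\xi$. Then $\partial_\lambda\Lab[P^\lambda]=\int s_{y,P^\lambda}\,\xi(\mathrm dy)$, the integral being over paths. By \eqref{eq:dual}, $\ip{\partial_\lambda\Lab[P^\lambda]}{P^\lambda}=\ip{(0,\Theta[P^\lambda])}\xi$. Hence $\partial_\lambda\ip{\Lab[P^\lambda]}{P^\lambda}=\ip{\Lab^\dagger[P^\lambda]}\xi$.
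\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:corrected}]
\emph{Existence.} The probability densities in a large closed ball of $L^2(R)$ form a convex, weakly compact, metrizable set. By Lemmas~\ref{lem:frozen}(iv) and~\ref{lem:labels}(iii), $P\mapsto P[\Lab[P]]$ maps this set continuously into itself. The Schauder--Tychonoff theorem gives $\mathcal E\ne\emptyset$ for every interaction.

\emph{Tracking the frozen bridge.} Take $B$ from Lemma~\ref{lem:labels}. Choose $n_0$ such that $\|s_n\|\le B$ and $\eta_n\le\eta_*$ for $n\ge n_0$. We write $\eta=\eta_n$ and decrease $\eta_*$ finitely many times below. Put
\[
P^n=P[s_n],\qquad r_n=\Kab[P^n]-s_n,\qquad e_n=\Kab[Q^{n-\tau}]-\Kab[P^n],
\]
so that $s_{n+1}-s_n=\eta(r_n+e_n)$. Let $\delta_n$ be the distance, in $\osc$, between the input of the first half-step of stage $n$ and the corresponding potential of $P^n$. Lemma~\ref{lem:frozen}(iii)--(iv) gives
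\[
\h(Q^n,P^n)\le C\delta_n,\qquad\delta_{n+1}\le\kappa\delta_n+C\|s_{n+1}-s_n\|.
\]
Define $x_{n_0}=\delta_{n_0}$ and $x_{n+1}=\kappa x_n+\|s_{n+1}-s_n\|$. Then $\delta_n\le Cx_n$, and for $n>n_0$,
\begin{equation}\label{eq:track1}
\h(Q^n,P^n)+\h(Q^{n-1},P^n)+\|e_n\|\le Cx_n .
\end{equation}
By convexity, $x_{n+1}^2\le\kappa x_n^2+\|s_{n+1}-s_n\|^2/(1-\kappa)$. So, with $\kappa'=(1+\kappa)/2$,
\begin{equation}\label{eq:track2}
x_{n+1}^2\le\kappa'x_n^2+C\eta^2\|r_n\|^2 .
\end{equation}

\emph{Gradient labels.} Let $\mathcal J=\mathcal H+\mathcal F$, which is bounded below along $(P^n)$ by \eqref{eq:gradient}. Put $\xi=P^{n+1}-P^n$, $d_n=\h(P^{n+1},P^n)$ and $J_n=H(P^{n+1}|P^n)+H(P^n|P^{n+1})$. By \eqref{eq:sym}, $\eta\ip{r_n+e_n}\xi=-J_n\le-2d_n^2$. Since $\h(P^n+\lambda\xi,P^n)\le d_n$, equations \eqref{eq:bregman} and \eqref{eq:gradient} give
\begin{align*}
\mathcal J(P^{n+1})-\mathcal J(P^n)&\le H(P^{n+1}|P^n)+\ip{r_n}\xi+Cd_n^2\\
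&\le-(\eta^{-1}-1)J_n+Cx_nd_n+Cd_n^2\ \le\ -d_n^2/\eta+C\eta x_n^2 .
\end{align*}
Next, $r_{n+1}=(1-\eta)r_n-\eta e_n+\Kab[P^{n+1}]-\Kab[P^n]$. By convexity,
\[
\|r_{n+1}\|^2\le(1-\eta)\|r_n\|^2+C_1\big(\eta x_n^2+d_n^2/\eta\big).
\]
Together with \eqref{eq:track2}, this shows that $\mathcal L_n=C_1\mathcal J(P^n)+\|r_n\|^2+x_n^2$ satisfies
\[
\mathcal L_{n+1}-\mathcal L_n\le-\tfrac\eta2\|r_n\|^2-\tfrac{1-\kappa'}2x_n^2 .
\]
Thus $x_n\to0$ and $\sum\eta_n\|r_n\|^2<\infty$. Since $\sum\eta_n=\infty$ and $\|r_{n+1}-r_n\|\le C\eta_n$, it follows that $r_n\to0$.

Every subsequence of $(P^n)$ has a further subsequence converging weakly in $L^2(R)$ to some $P$. We have $\h(P^n,P[\Kab[P^n]])\le C\|r_n\|\to0$. By Lemma~\ref{lem:labels}(iii), this subsequence converges in $\h$ to $P[\Kab[P]]$, which therefore equals $P$. With \eqref{eq:track1}, this proves Theorem~\ref{thm:corrected} and the potential case of Theorem~\ref{thm:main}(a).

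\emph{Monotone labels.} Two solutions coincide, by \eqref{eq:sym} and monotonicity. Let $P^*$ be the solution, and put $s^*=\Lab[P^*]$, $H_n=H(P^*|P^n)$, $g_n=\h(P^n,P^*)$ and $y_n=\|s_n-s^*\|$. Then $g_n+\|r_n\|\le Cy_n$. Three applications of \eqref{eq:bregman} give
\[
H_{n+1}-H_n=\eta\ip{r_n+e_n}{P^*-P^n}+H(P^n|P^{n+1}).
\]
The last term is at most $C\|s_{n+1}-s_n\|^2$ by \eqref{eq:sym}. Monotonicity and \eqref{eq:sym} give
\[
\ip{r_n}{P^*-P^n}\le\ip{s^*-s_n}{P^*-P^n}\le-H_n-g_n^2 .
\]
Also $\ip{e_n}{P^*-P^n}\le\frac12g_n^2+Cx_n^2$ and $y_{n+1}\le(1-\eta)y_n+C\eta(g_n+x_n)$. Hence
\[
H_{n+1}\le(1-\eta)H_n-\tfrac\eta2g_n^2+C\eta x_n^2+C\eta^2y_n^2,\qquad y_{n+1}^2\le(1-\eta)y_n^2+C_2\eta(g_n^2+x_n^2).
\]
With \eqref{eq:track2}, the quantity $\mathcal L_n=2C_2H_n+y_n^2+x_n^2$ satisfies $\mathcal L_{n+1}\le(1-\eta_n/2)\mathcal L_n$. Since $\h(Q^n,P^*)\le C(x_n+y_n)$, the stated rate follows.
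\end{proof}

\subsection{Finite Games Contained in an Interaction}

A \emph{game} with $m$ strategies is a continuous cost map $c:\Delta_m\to\R^m$. Let $T>2$, and let $\gamma_1,\dots,\gamma_m:I=[1,T-1]\to\R^d$ be smooth curves that vanish near both ends of $I$. They define the \emph{route game}
\begin{equation}\label{eq:route}
c_j(p)=\int_I\Big(G(\gamma_j(t),\rho^p_t)-f(\gamma_j(t),\rho_t^p)\cdot\dot\gamma_j(t)\Big)\di t,\qquad\rho_t^p=\sum_ip_i\delta_{\gamma_i(t)} .
\end{equation}
For $\mathbf x\in(\R^d)^m$ let $\rho^{p,\mathbf x}=\sum_ip_i\delta_{x_i}$, and consider the one-forms $\alpha_j^p=f(x_j,\rho^{p,\mathbf x})\cdot\mathrm dx_j$ on $(\R^d)^m$. For $\mathbf x,\mathbf y,\mathbf y'\in(\R^d)^m$, the \emph{elementary games} are
\[
c_j(p)=G(x_j,\rho^{p,\mathbf x})\quad\text{(waiting)},\qquad c_j(p)=(\mathrm d\alpha_j^p)_{\mathbf x}(\mathbf y,\mathbf y')\quad\text{(circulation)}.
\]
They are $C^1$ in $p$. The \emph{Jacobian} of $c$ at an interior point $p$ is the bilinear form $M(\xi,\xi')=\xi\cdot Dc(p)\xi'$ on vectors with zero sum.

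\begin{lemma}[Operations on games]\label{lem:ops}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every finite nonnegative combination of elementary games is a uniform limit of route games.
\item If $c$ is elementary with $n$ strategies and $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$ is any map, then $p\mapsto(c_{\iota(j)}(\iota_\#p))_{j\le m}$ is elementary.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concatenating routes adds their games, so it suffices to treat a multiple of one elementary game. Move the configuration from $0$ to $\mathbf x$, and at the end retrace this path. The two line integrals cancel, and the contribution of $G$ vanishes with the travel time. Resting at $\mathbf x$ for a time $t$ produces $t$ times the waiting game. Alternatively, run $N$ times around the parallelogram at $\mathbf x$ spanned by $\mathbf y/\sqrt N$ and $\mathbf y'/\sqrt N$, in vanishing total time and with the appropriate orientation. By Stokes' theorem this produces the circulation game as $N\to\infty$, uniformly in $p$. Multiples are obtained by scaling $\mathbf y$. All these polygonal paths have smooth parametrizations.

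(ii) Replace $\mathbf x,\mathbf y,\mathbf y'$ by their compositions with $\iota$. Pullback commutes with $\mathrm d$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
If all Jacobians of elementary games satisfy $M(\xi,\xi)\ge0$, the interaction is of monotone type. If all are symmetric, it is of potential type.
\end{lemma}

\begin{proof}
In the first case, the waiting games show that $G$ is monotone on finitely supported measures. In the second, Poincar\'e's lemma on each simplex shows that
\[
\Phi(\rho)=\int_0^1\!\!\int G\big(\cdot,\delta_0+\lambda(\rho-\delta_0)\big)\di(\rho-\delta_0)\di\lambda
\]
is a potential for $G$ on such measures. Both properties extend to $\mathcal P$ by continuity.

The negative of a circulation game is a circulation game. So their Jacobians satisfy $M(\xi,\xi')+\varsigma M(\xi',\xi)=0$, with $\varsigma=1$ in the first case and $\varsigma=-1$ in the second. By Assumption~\ref{ass}(iii), derivatives in $p$ commute with $\mathrm d$. Hence the form
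\[
\sum_{i,j}(\xi_i\xi_j'+\varsigma\,\xi_i'\xi_j)\,k_f(x_i,x_j,\rho^{p,\mathbf x})\cdot\mathrm dx_i
\]
is closed for interior $p$, and by continuity for all $p\in\Delta_m$. Take $m\ge5$, $p_1=\dots=p_4=0$, $\xi=(1,-1,0,0,\dots)$ and $\xi'=(0,0,1,-1,0,\dots)$. The form has no component along $\mathrm dx_j$ for $j\ge5$, so its coefficients do not depend on these $x_j$. The coefficient of $\mathrm dx_1$ is $k_f(x_1,x_3,\rho^{p,\mathbf x})-k_f(x_1,x_4,\rho^{p,\mathbf x})$. It follows that
\[
k^\circ(x,y)\coloneqq k_f(x,y,\rho)-k_f(x,0,\rho)
\]
is the same for every finitely supported $\rho$ as for $\delta_0$, and hence the same for all $\rho$. Thus $f(x,\rho)=f(x,\delta_0)+\int k^\circ(x,y)\rho(\mathrm dy)$.

Restricting the form to $x_2=x_4=0$ shows that $k^\circ(x,y)\cdot\mathrm dx+\varsigma k^\circ(y,x)\cdot\mathrm dy$ is closed. It equals $\mathrm dU$ for some $U\in C^2$ with $U(0,0)=0$. Exchanging $x$ and $y$ multiplies it by $\varsigma$, so $U(y,x)=\varsigma U(x,y)$. Finally, $\nabla_xU(x,y)=f(x,\delta_y)-f(x,\delta_0)$ is bounded together with its $x$-derivative.
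\end{proof}

Identify $\R^2$ with $\mathbb C$, keeping the dot for the real inner product. Let $\omega_1,\dots,\omega_m$ be the $m$-th roots of unity and $\mu(p)=\sum_jp_j\omega_j$.

\begin{lemma}[Rotating game]\label{lem:rot}
Let the interaction be of neither type. There are arbitrarily small angles $\varphi\ne0$ with the following property. For all $\Lambda,\varepsilon_1>0$ there are $C_0,\delta_1>0$ such that, for every $m$, some route game $c$ with $m$ strategies satisfies $|c_j|\le C_0$ and
\[
\osc_j\big(c_j(p)+\omega_j\cdot\Lambda e^{\mathrm i\varphi}\mu(p)\big)\le\varepsilon_1\qquad\text{whenever }\max_jp_j\le\delta_1 .
\]
\end{lemma}

\begin{proof}
Let $M$ be the Jacobian of an elementary game $c^\circ$ at an interior point $\pi$, and let $Z$ be a linear map from $\R^2$ to the zero-sum vectors. They define a $2\times2$ matrix $N$ by $z\cdot Nz'=-M(Zz,Zz')$. Let $\mathcal N$ be the convex cone of finite sums of such matrices.

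By Lemma~\ref{lem:rigid}, $M(\xi,\xi)<0$ for some $M$ and $\xi$. The maps $Zz=z_1\xi$ and $Zz=z_2\xi$ then show that $\mathrm{Id}\in\mathcal N$. By the same lemma, some $N$ is not symmetric. Let $O$ be the rotation by a right angle. Replacing $Z$ by $ZO$ shows that $\mathcal N$ contains $N+O^\top NO=(\operatorname{tr}N)\mathrm{Id}+\lambda O$, where $\lambda\ne0$. Adding large multiples of $\mathrm{Id}$, we find arbitrarily small $\varphi\ne0$ such that multiplication by $\Lambda e^{\mathrm i\varphi}$ belongs to $\mathcal N$ for all $\Lambda>0$.

Since route games can be added, it suffices to prove the estimate with $\Lambda e^{\mathrm i\varphi}$ replaced by one matrix $N$ coming from $(c^\circ,\pi,Z)$. For small $\delta>0$, the vectors $\nu_j^\pm=\pi\pm\delta Z\omega_j$ are probability vectors. Draw a uniform sign, and then draw $\iota(1),\dots,\iota(m)$ independently with laws $\nu_1^\pm,\dots,\nu_m^\pm$. Put
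\[
c_j(p)=\delta^{-2}\,\E\big[c^\circ_{\iota(j)}(\iota_\#p)\big].
\]
This game is bounded independently of $m$. By Lemma~\ref{lem:ops} it is a uniform limit of route games. Given the sign, $\iota_\#p$ has mean $\pi\pm\delta Z\mu(p)$ and total variance at most $\sum_jp_j^2\le\delta_1$. Hence
\[
c_j(p)=\frac1{2\delta^2}\sum_\pm\nu_j^\pm\cdot c^\circ\big(\pi\pm\delta Z\mu(p)\big)+O\big(\delta^{-2}\sqrt{\delta_1}\big),
\]
uniformly in $m$. Up to a term independent of $j$, the main term is
\[
Z\omega_j\cdot\frac{c^\circ(\pi+\delta Z\mu(p))-c^\circ(\pi-\delta Z\mu(p))}{2\delta}.
\]
As $\delta\to0$ this tends to $-\omega_j\cdot N\mu(p)$, uniformly in $m,j,p$. Choose $\delta$, then $\delta_1$, and then a route game close to $c$.
\end{proof}

\subsection{Realizing a Route Game by an External Cost}

Let $\mathcal S$ be the convex hull of $0$ and all labels $\Lab[Q]$. Its elements are continuous, and their components and $\nabla v$ are bounded and Lipschitz in $x$, uniformly over $\mathcal S$. For a positive $\pi\in\Delta_m$ and $\bar c\in\R^m$, let $\operatorname{logit}_\pi(\bar c)\in\Delta_m$ have entries proportional to $\pi_je^{-\bar c_j}$.

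\begin{lemma}[Realization]\label{lem:real}
Let $d\ge2$. Fix $\rho_0,\rho_T$, a route game $c$ on $I=[1,T-1]$, a positive $\pi\in\Delta_m$ and $\varepsilon_2>0$. There are a bounded continuous $V$, a number $\varepsilon_0>0$ and a Borel partition $E_1,\dots,E_m$ of $\R^d$ with the following property. Write $p(Q)_j=Q(X_1\in E_j)$. Call $Q$ a \emph{response to} $s\in\mathcal S$ if $Q=Q(a,b,s')$ for some $a,b,s'$ with $\|s'-s\|\le\varepsilon_0$. Let finitely many $Q^k$ be responses to elements of $\mathcal S$, and let $\lambda_k\ge0$ with $\sum\lambda_k\le1$. Then every response $Q$ to $\sum_k\lambda_k\Lab[Q^k]$ satisfies
\begin{equation}\label{eq:real}
\Big\|p(Q)-\operatorname{logit}_\pi\Big(\sum_k\lambda_kc\big(p(Q^k)\big)\Big)\Big\|_1\le\varepsilon_2 .
\end{equation}
\end{lemma}

\begin{proof}
We write $A_{I'}(s)$ for $A(s)$ with both integrals restricted to an interval $I'$.

\emph{Step 1: the first and last unit of time.} For $s\in\mathcal S$ and any $a$, put
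\[
g(z)=\int e^{a(x)-|z-x|^2/2}\,\E^{xz}\big[e^{-A_{[0,1]}(s)}\big]\rho_0(\mathrm dx),
\]
where the bridge now lives on $[0,1]$. The bridge to $z$ is the bridge to $0$ plus $tz$. This shift replaces $s$ by
\[
s^z(x,t)=\big(v(x+tz,t),\ \theta(x+tz,t)-z\cdot v(x+tz,t)\big).
\]
We have $\|s^z-s\|\le C|z|$, and the first component of $s^z$ is bounded uniformly in $z$. By Lemma~\ref{lem:frozen}(i), the expectation is at most $Ce^{C|z|}$ for all $z$, and its logarithm is bounded and Lipschitz for $|z|\le1$. So, after normalizing $g(0)=1$,
\begin{equation}\label{eq:ends}
|g(z)-1|\le C_e\min(|z|,1),
\end{equation}
where $C_e$ depends only on the interaction and the marginals. The same bound holds for the analogous function $\hat g$ built from $b$, $\rho_T$ and $[T-1,T]$.

\emph{Step 2: a diffusion that follows the routes.} Since $d\ge2$, the ranges of the curves $\gamma_i-\gamma_j$ are null sets. So for any $r>0$ there are $z_j$ with $|z_j|\le r$ such that the points $\gamma_j(t)+z_j$ are distinct at every $t\in I$. As $r\to0$, the game \eqref{eq:route} of the translated curves tends uniformly to $c$. Fix $r$ so that this error and $C_er$ are small multiples of $\min(\varepsilon_2,1)$. From now on, $\gamma_j$ and $c$ denote the translated curves and their game. Let $E_j$ be the Voronoi cell of $z_j$, and let $J$ be the index with $X_1\in E_J$.

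Choose $S\in C_c^\infty(\R^d\times(1,T-1))$ with $\nabla S(\gamma_j(t),t)=\dot\gamma_j(t)$, by cutting off the functions $\dot\gamma_j(t)\cdot(x-\gamma_j(t))$ near the curves. Let $u=\nabla S$, and let $\Gamma_t$ be the flow of $u$ from time $1$, so that $\Gamma_t(z_j)=\gamma_j(t)$. With $\vartheta$ the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and $\delta>0$, define
\[
q_1=\sum_j\pi_j\delta^{-d}\vartheta\big((\cdot-z_j)/\delta\big),\qquad q_t=(\Gamma_t)_\#q_1,\qquad\psi=\sqrt q\,e^S,\qquad\hat\psi=\sqrt q\,e^{-S}.
\]
For fixed $\delta$, all derivatives of $\log q$ are bounded. So $V_\delta=(\partial_t\psi+\frac12\Delta\psi)/\psi$ is bounded and continuous. The continuity equation $\partial_tq+\dv(qu)=0$ gives $-\partial_t\hat\psi+\frac12\Delta\hat\psi=V_\delta\hat\psi$ as well.

Let $\mathbb W$ be Brownian motion on $I$ started from Lebesgue measure, and put
\[
\mathsf w=\sqrt{q_1(X_1)\,q_{T-1}(X_{T-1})}\,\exp\Big(-\int_IV_\delta(X_t,t)\di t\Big),\qquad D=\mathsf w\,\mathbb W .
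\]
By Girsanov's theorem, $D$ is the law of the diffusion with initial density $q_1$ and drift $\nabla\log\psi=u+\frac12\nabla\log q$. Its marginals are $q_t$. Since $\mathbb W$ is reversible, the time reversal of $D$ is a diffusion with drift $\nabla\log\hat\psi$.

\emph{Step 3: bounds uniform in $\delta$.} For $v$ and $\nabla v$ bounded and continuous, set
\[
\Xi(v)=\int_Iv(X_t,t)\cdot\mathrm dX_t+\int_I\big(\tfrac12\dv v-v\cdot u\big)(X_t,t)\di t .
\]
Under $D$, let $\mathcal M$ and $\widehat{\mathcal M}$ be the martingale parts of the It\^o integrals of $v$ along $X$ and along its time reversal. The sum of these two It\^o integrals is $-\int_I\dv v(X_t,t)\di t$. For smooth $v$ this is the covariation formula, and the general case follows by mollification. The two drifts differ by $2u$, so we obtain the Lyons--Zheng decomposition $\Xi(v)=\frac12(\mathcal M-\widehat{\mathcal M})$. It\^o's isometry and Cauchy--Schwarz give
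\begin{equation}\label{eq:LZ}
\E_D\Xi(v)^2\le\int_I\!\int|v|^2q_t\di x\di t,\qquad\E_De^{\Xi(v)}\le e^{T\|v\|_\infty^2/2}.
\end{equation}
For $\chi\in C_c^\infty(\R^d\times I)$, It\^o's formula gives
\begin{equation}\label{eq:exact}
\Xi(\nabla\chi)=\chi(X_{T-1},T-1)-\chi(X_1,1)-\int_I(\partial_t\chi+u\cdot\nabla\chi)(X_t,t)\di t .
\end{equation}
The same formulas hold on subintervals of $I$. By definition,
\begin{equation}\label{eq:AI}
A_I(s)=\int_I\big(\theta+\tfrac12\dv v-v\cdot u\big)(X_t,t)\di t-\Xi(v).
\end{equation}
Write $\|s\|_*=\sup_{\R^d\times I}(|v|+|\dv v|+|\theta|)$. Since $u$ does not depend on $\delta$, we have, with $C$ independent of $\delta$,
\begin{equation}\label{eq:unif}
\|A_I(s)\|_{L^2(D)}\le C\|s\|_*,\qquad\sup_{s\in\mathcal S}\E_De^{-2A_I(s)}\le C .
\end{equation}

\emph{Step 4: the limit $\delta\to0$.} Take $\chi_1\in C_c^\infty(\R^d)$ equal to $j$ near each $z_j$, and put $\chi(x,t)=\chi_1(\Gamma_t^{-1}x)$. Then $\partial_t\chi+u\cdot\nabla\chi=0$, and $\nabla\chi$ vanishes near the curves. By \eqref{eq:LZ} and \eqref{eq:exact} on $[1,t]$, we get $\chi_1(\Gamma_t^{-1}X_t)-\chi_1(X_1)\to0$ in $L^2(D)$, uniformly in $t$. Both $\Gamma_t^{-1}X_t$ and $X_1$ have law $q_1$, which concentrates at the points $z_j$. So with probability tending to one they are near the same point, and
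\begin{equation}\label{eq:tube}
\sup_{t\in I}\E_D\big[|X_t-\gamma_J(t)|\wedge1\big]\to0 .
\end{equation}

Next, $\Xi(v)\to0$ in $L^2(D)$ for each fixed $v$. To see this, take $\chi\in C_c^\infty(\R^d\times I)$ vanishing on the curves, with $\nabla\chi$ arbitrarily close to $v$ on the curves. Then $\partial_t\chi+u\cdot\nabla\chi$ also vanishes there, so $\Xi(\nabla\chi)\to0$ by \eqref{eq:exact}. The limit superior of $\|\Xi(v-\nabla\chi)\|_{L^2(D)}$ is arbitrarily small by \eqref{eq:LZ}.

Let $s^p$ be the label of the flow $(\rho_t^p)_{t\in I}$. From \eqref{eq:G}, \eqref{eq:AI} and \eqref{eq:tube} we now obtain
\begin{equation}\label{eq:OM}
\|A_I(s^p)-c_J(p)\|_{L^2(D)}\to0 .
\end{equation}
By \eqref{eq:unif}, the left side is Lipschitz in $p$ uniformly in $\delta$, so the convergence is uniform on $\Delta_m$.

\emph{Step 5: ideal responses.} Define $Q^\circ(a,b,s)$ by \eqref{eq:Q}, with $\exp(-\int_0^TV\di t)$ replaced by $\mathsf w$. By the Markov property, its restriction to $I$ has a density with respect to $D$ proportional to
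\[
Z=g(X_1)\,\hat g(X_{T-1})\,e^{-A_I(s)} .
\]
With $D$-probability tending to one, $|X_1|,|X_{T-1}|\le2r$. By \eqref{eq:ends} and \eqref{eq:unif}, $\E_DZ^2\le C$ and $\E_DZ\ge1/C$ for small $\delta$, uniformly in $a$, $b$ and $s\in\mathcal S$.

Call $Q$ an \emph{ideal response} to $s\in\mathcal S$ if it is within $\delta$, in total variation, of some $Q^\circ(a,b,s)$. By Cauchy--Schwarz, \eqref{eq:tube} holds uniformly over all ideal responses in place of $D$. Under $Q$, the point $\gamma_J(t)$ has law $\rho_t^{p(Q)}$. Hence $\|\Lab[Q]-s^{p(Q)}\|_*\to0$, uniformly over ideal responses.

Now let $Q^k$ be ideal responses, $s=\sum\lambda_k\Lab[Q^k]$ and $\bar c=\sum\lambda_kc(p(Q^k))$. By \eqref{eq:unif} and \eqref{eq:OM}, $A_I(s)-\bar c_J\to0$ in $L^2(D)$, and therefore $e^{-A_I(s)}-e^{-\bar c_J}\to0$ in $L^1(D)$. Both limits are uniform in all choices. Moreover $D(J=j)\to\pi_j$. The factor $g(X_1)\hat g(X_{T-1})$ is bounded, and it equals $1+O(C_er)$ with probability tending to one. Since $Q^\circ(J=j)=\E_D[Z\mathbf 1_{J=j}]/\E_DZ$, we can fix $\delta$ so small that \eqref{eq:real} holds for ideal responses, with the original game on the left side.

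\emph{Step 6: a bounded continuous cost.} Let $0\le\chi_N^0\le1$ be continuous functions of $t$, supported in $I$ and tending to $1$ in its interior. Let $\chi_N^1,\chi_N^2$ be continuous probability densities with supports in $I$ that shrink to $1$ and to $T-1$. Put
\[
V_N=\chi_N^0V_\delta+\chi_N^1\min\{-\tfrac12\log q_1,N\}+\chi_N^2\min\{-\tfrac12\log q_{T-1},N\}.
\]
Then $\mathsf w_N=\exp(-\int_0^TV_N(X_t,t)\di t)$ tends boundedly to $\mathsf w$ at every path. For $x,y$ in the supports, the laws of $X|_I$ under $W^{xy}$ have densities at most $Ce^{-|X_1|^2/4}$ with respect to $\mathbb W$. So $\sup_{x,y}\E^{xy}|\mathsf w_N-\mathsf w|^2\to0$. Also
\[
\E^{xy}\big[\mathsf we^{-A(s)}\big]\ge\big(\E^{xy}\sqrt{\mathsf w}\big)^2\big/\,\E^{xy}e^{A(s)}
\]
is bounded below uniformly in $x,y$ and $s\in\mathcal S$, because $\E^{xy}\sqrt{\mathsf w}$ is positive and continuous. Take $V=V_N$ with $N$ large. By Cauchy--Schwarz and Lemma~\ref{lem:frozen}(i), $\|Q(a,b,s)-Q^\circ(a,b,s)\|_\TV\le\delta/2$ for all $a,b$ and $s\in\mathcal S$. By Lemma~\ref{lem:frozen}(iii), every response is then an ideal response once $\varepsilon_0$ is small.
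\end{proof}

\subsection{Failure of Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Parameters.} For $\zeta\in\mathbb C$, let $\nu_\zeta$ be the law on the unit circle with density proportional to $e^{\omega\cdot\zeta}$. Its mean is $\mathfrak m(\zeta)=\mathfrak a(|\zeta|)\zeta/|\zeta|$, where $\mathfrak a$ increases from $0$ to $1$. Call an arc \emph{short} if it covers a fraction $\varepsilon/8$ of the circle. If $|\zeta|\le\frac14$, then $\nu_\zeta$ gives each short arc mass at most $\varepsilon/4$. Choose $r_1\ge1$ such that $\mathfrak a(r_1)\ge\frac34$ and such that, for $|\zeta|\ge r_1$, the law $\nu_\zeta$ gives some short arc mass at least $1-\varepsilon/4$. Take $\varphi$ from Lemma~\ref{lem:rot}, and then $\Lambda$, so that
\begin{equation}\label{eq:param}
2|\varphi|+\arctan\frac1{1+\varepsilon/4}\le\frac\pi4,\qquad\Lambda\ge4(r_1+1),\qquad\Lambda\,\mathfrak a(\tfrac14)\sin|\varphi|>r_1+1 .
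\end{equation}
Put $\zeta_0=r_1$. Apply Lemma~\ref{lem:rot}, and then Lemma~\ref{lem:real} with $\pi_j\propto e^{\omega_j\cdot\zeta_0}$. We choose $\varepsilon_1$ small, then $m$ large, then $\varepsilon_2$ small.

\emph{Reduction to the plane.} Call $Q$ \emph{generated} if it is a response to some $\sum\lambda_k\Lab[Q^k]$ as in Lemma~\ref{lem:real}. Every solution is generated. So is every iterate, because the initial surrogate and the label errors contribute at most $\varepsilon_0$ in norm to $s_n$. By \eqref{eq:real}, a generated law satisfies
\[
\max_jp(Q)_j\le e^{2r_1+2C_0}/m+\varepsilon_2\le\delta_1 ,
\]
since $C_0$ and $\delta_1$ do not depend on $m$. Define $w(Q)=\zeta_0+\Lambda e^{\mathrm i\varphi}\mu(p(Q))$.

Suppose that the $Q^k$ are generated and that $Q$ is a response to $\sum\lambda_k\Lab[Q^k]$. Put
\begin{equation}\label{eq:zeta}
\zeta=\Big(1-\sum_k\lambda_k\Big)\zeta_0+\sum_k\lambda_kw(Q^k),
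\end{equation}
so that $|\zeta|\le r_1+\Lambda$. By the two lemmas, $p(Q)$ is within $O(\varepsilon_1+\varepsilon_2)$ in $\ell^1$ of the probability vector proportional to $(e^{\omega_j\cdot\zeta})_j$. Comparing with Riemann sums, we may assume that $\sum_jp(Q)_j\delta_{\omega_j}$ and $\nu_\zeta$ differ by at most $\varepsilon/4$ on every arc, and that their means differ by at most $1/\Lambda$. Then $|w(Q)-\Lambda e^{\mathrm i\varphi}\mathfrak m(\zeta)|\le r_1+1$. Writing $\angle$ for the unsigned angle, \eqref{eq:param} gives
\begin{align}
|\zeta|\ge\tfrac14&\ \Longrightarrow\ 0<\angle(\zeta,w(Q))<2|\varphi|,\label{eq:angle}\\
|\zeta|\ge r_1&\ \Longrightarrow\ \Lambda/2\le|w(Q)|\le2\Lambda .\label{eq:mod}
\end{align}

\emph{Solutions.} A solution $P$ is a response to $\Lab[P]$, so its point \eqref{eq:zeta} is $\zeta=w(P)$. By \eqref{eq:angle}, $|\zeta|<\frac14$. Hence $\sum_jp(P)_j\delta_{\omega_j}$ gives each short arc mass at most $\varepsilon/2$.

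\emph{Iterates.} Let $w_n=w(Q^n)$ and $w_{-1}=w_0$. The points \eqref{eq:zeta} of the iterates start at $\zeta_0$ and satisfy
\[
\zeta_{n+1}=(1-\eta_n)\zeta_n+\eta_nw_{n-\tau}.
\]
We claim that $|\zeta_n|\ge r_1$ for all $n$. For $\eta_n\equiv1$ this follows from \eqref{eq:mod} by induction. In the other two cases put $\phi_n=\angle(\zeta_n,w_{n-\tau})$. We prove by induction that $|\zeta_n|\ge r_1$ and $\phi_n\le\pi/4$. This holds for $n=0$ by \eqref{eq:angle}. Assume it up to $n$. The component of $w_{n-\tau}$ along $\zeta_n$ is at least $\Lambda/(2\sqrt2)\ge r_1$, so $|\zeta_{n+1}|\ge r_1$.

If $\tau=0$, then $\phi_{n+1}\le2|\varphi|$ by \eqref{eq:angle}. If $\tau=1$ and $n=0$, then $\zeta_1$ lies between $\zeta_0$ and $w_0$, so $\phi_1\le\phi_0$. Let $\tau=1$ and $n\ge1$. Since $\phi_{n-1}$ is acute and the rates are nonincreasing,
\[
|\zeta_n|\ge\eta_{n-1}|w_{n-2}|\ge\eta_n|w_{n-1}|/4 .
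\]
Using $1-\eta_n\ge\varepsilon$, we get
\[
\tan\angle(\zeta_n,\zeta_{n+1})=\frac{\eta_n|w_{n-1}|\sin\phi_n}{(1-\eta_n)|\zeta_n|+\eta_n|w_{n-1}|\cos\phi_n}\le\frac{\sin\phi_n}{\varepsilon/4+\cos\phi_n}\le\frac1{1+\varepsilon/4}.
\]
By \eqref{eq:angle} and \eqref{eq:param}, $\phi_{n+1}\le\angle(\zeta_{n+1},\zeta_n)+\angle(\zeta_n,w_n)\le\pi/4$. This proves the claim.

So for each $n$ there is a short arc to which $\sum_jp(Q^n)_j\delta_{\omega_j}$ gives mass at least $1-\varepsilon/2$. Consider the event that $X_1\in E_j$ for some $j$ with $\omega_j$ in this arc. It has probability at least $1-\varepsilon/2$ under $Q^n$, and at most $\varepsilon/2$ under every solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fp}]
Let $R$ be the Wiener measure with initial law $\rho_0$. Take $A_0=\int_0^TV\di t$, $b=0$ and $v=0$, and impose only the initial marginal. By the Gibbs variational principle, the optimal law for the running cost $V+\theta$ is the law $P[s]$ of the form \eqref{eq:Q} that starts from $\rho_0$. Since $F$ is linear in $\rho$, fictitious play is the run with $Q^n=P[s_n]$, $s_0=0$, $\tau=0$ and $\eta_n=1/(n+1)$.

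Now $|A(s)|\le\|s\|$, so the estimates of Lemma~\ref{lem:frozen} on $Q(a,0,s)$ and $P[s]$ are immediate. Lemma~\ref{lem:structure} holds with $\mathsf B=0$, without using the terminal marginal. The proof of Theorem~\ref{thm:main}(a) therefore applies, with $e_n=0$.

In Lemma~\ref{lem:real}, the function $\hat g(z)$ becomes the expectation of $\exp(-\int_{T-1}^T\theta\di t)$ along a Brownian motion started at $z$. After normalization it satisfies \eqref{eq:ends}, because $\theta$ is bounded and Lipschitz. In Step~6, the bridge is replaced by Brownian motion started at $x$. Nothing else uses the terminal marginal, so the proof of Theorem~\ref{thm:main}(b) applies as well.
\end{proof}

\end{document}
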